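\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def\R{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spann}{span}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hX}{\widehat{X}}

\newtheorem{theorem}{Theorem}[section]

\title{A short proof of the spectrum theorem for the product of projections in multi-view subspace learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When two sets of features are measured on the same subjects, shared and view-specific signals can be separated by inspecting the product of the projections onto the two estimated signal subspaces. Sergazinov, Taeb and Gaynanova showed that the singular values of this product fall into three explicit intervals, corresponding to joint, non-orthogonal individual, and remaining directions. We give a short, self-contained proof of their theorem. One test vector and one triangle inequality yield all the lower endpoints. Exchanging the true and estimated subspaces then yields the upper endpoints, with an error term that is never larger than the original one and can be much smaller. We also show by example that a sign in the printed definition of the error terms must be reversed, to agree with the sign used in the original proof.
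\end{abstract}

\maketitle

\section{Introduction}

Many studies record several types of measurements, or views, on one group of subjects. For example, a tumor sample may be profiled for both gene and miRNA expression. A common first step in the analysis is to split the signal of each view into a joint part, present in both views, and an individual part \citep{lock2013,feng2018}.

Without noise, the joint subspace is the intersection of the two signal subspaces. Estimated subspaces typically intersect only at zero, so one has to ask how far estimation error can move the angles between them. The main theorem of \citet[Theorem~3.1]{stg2024} answers this question for arbitrary estimates. It locates the singular values of the product of the estimated projections in three intervals, using one error term for downward movement and another for upward movement. The original proof treats the two directions by different arguments.

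\subsection{Our contributions}
We show that one argument covers both directions. The true product is unchanged when multiplied by its own factors on the left and on the right. Consequently, only the part of the error that survives this multiplication can lower its singular values, and a single test vector proves this. The estimated product is also a product of projections, so the upper bound is the same statement with truth and estimate exchanged.

The proof uses only the existence of the singular value decomposition and the triangle inequality. It needs no auxiliary lemma, no block expansion of the estimated product, and no perturbation theorem. It gives all three intervals, for estimates of any rank, and sharpens their upper endpoints.

One sign in the original statement has to be corrected. In the arXiv text of \citet{stg2024}, the error $\Delta_k$ is defined as the true projection minus the estimated one, whereas the proof expands the product as if it were the estimated minus the true one. We adopt the sign used in that proof. This is forced, because with the printed sign the theorem is false (Appendix~\ref{sec:sign}).

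\subsection{Related works}
The closest work is \citet[Appendix~A.1]{stg2024}, which contains the only earlier proof of the theorem known to us. The idea of compressing the estimated product to the true subspaces is already present there, as one of four blocks. Appendix~\ref{sec:comparison} compares the two proofs. Later work on this model addresses other questions: \citet{yang2025} and \citet{song2026} study rates for estimating the joint subspace, and \citet{kim2026} develop asymptotic tests for the joint rank.

Our ingredients are classical. The decomposition of a pair of subspaces in \S~\ref{sec:setup} follows \citet{halmos1969}. Finding a test vector by counting dimensions is the standard route to the inequalities of Weyl and Courant--Fischer \citep{ikebe1987,horn2013}. Lower bounds on perturbed singular values that involve only the action of the perturbation on the signal subspaces appear in \citet{orourke2018}. \citet{knyazev2002,knyazev2006} bound changes in the cosines of principal angles through the angles between the original and perturbed subspaces. Proving one side of such a bound and then exchanging the subspaces is also a familiar device. Our contribution is to observe that these ideas reduce the whole theorem to one short computation.

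\section{Model}

\subsection{Notation}
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\col(A)$ for the column space of $A$, and $P_{\Acal}$ for the orthogonal projection onto a subspace $\Acal\subseteq\R^n$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. The singular values of $A\in\R^{n\times n}$, zeros included, are $\sigma_1(A)\geq\dots\geq\sigma_n(A)$. We fix a corresponding orthonormal basis $v_1(A),\dots,v_n(A)$ of right singular vectors. Thus $v_j(A)\in\col(A^\top)$ whenever $\sigma_j(A)>0$, and
\begin{equation}\label{eq:svd}
\|Ax\|_2^2=\sum_{j=1}^n\sigma_j(A)^2\,\{v_j(A)^\top x\}^2\qquad(x\in\R^n).
\end{equation}

\subsection{Setup}\label{sec:setup}
The two views are $Y_k=X_k+Z_k\in\R^{n\times p_k}$, $k=1,2$, with signal $X_k$ and noise $Z_k$. We assume nothing about the noise. Put $\Scal_k:=\col(X_k)$ and define
\[
\Jcal:=\Scal_1\cap\Scal_2,\qquad
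\Ocal_1:=\Scal_1\cap\Scal_2^\perp,\qquad
\Ocal_2:=\Scal_2\cap\Scal_1^\perp,\qquad
\Ncal_k:=\Scal_k\cap(\Jcal\oplus\Ocal_k)^\perp .
\]
Here $\Jcal$ is the joint subspace, and $\Ocal_k$ and $\Ncal_k$ are the orthogonal and non-orthogonal individual subspaces. Directly from the definitions, for all $k,l\in\{1,2\}$,
\begin{equation}\label{eq:orth}
\Scal_k=\Jcal\oplus\Ncal_k\oplus\Ocal_k,\qquad
\Jcal\perp(\Ncal_k\oplus\Ocal_k),\qquad
\Ncal_k\perp\Ocal_l,\qquad
\Ocal_1\perp\Ocal_2 .
\end{equation}
\citet{stg2024} specify the five subspaces by a list of properties that includes \eqref{eq:orth}. We use only \eqref{eq:orth}, so the proof applies verbatim under their definition.

\section{A Symmetric Perspective on the Product of Projections}

Let $P_k:=P_{\Scal_k}$ and $M:=P_1P_2$. We first read off the spectrum of $M$ (\S~\ref{sec:noiseless}), and then describe how it moves when both factors are estimated (\S~\ref{sec:noisy}).

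\subsection{The noiseless setting}\label{sec:noiseless}
Let $d:=\dim(\Jcal)$ and $m:=\rank(P_{\Ncal_1}P_{\Ncal_2})$. Let $\tau_{\min}\leq\tau_{\max}\leq1$ be the smallest and largest non-zero singular values of $P_{\Ncal_1}P_{\Ncal_2}$, both taken to be zero if $m=0$. By \eqref{eq:orth},
\[
M=(P_{\Jcal}+P_{\Ncal_1}+P_{\Ocal_1})(P_{\Jcal}+P_{\Ncal_2}+P_{\Ocal_2})=P_{\Jcal}+P_{\Ncal_1}P_{\Ncal_2}.
\]
The last term vanishes on $\Jcal$ and has range in $\Jcal^\perp$. Hence $M$ is block diagonal with respect to $\Jcal\oplus\Jcal^\perp$, and
\begin{equation}\label{eq:noiseless}
\sigma_i(M)=1\quad(i\leq d),\qquad
\sigma_i(M)\in[\tau_{\min},\tau_{\max}]\quad(d<i\leq d+m),\qquad
\sigma_i(M)=0\quad(i>d+m).
\end{equation}

\subsection{Deterministic analysis in the noisy setting}\label{sec:noisy}
Let $\hX_k$ be any estimate of $X_k$. Write
\[
\hP_k:=P_{\col(\hX_k)},\qquad \hM:=\hP_1\hP_2,\qquad \Delta_k:=\hP_k-P_k,\qquad E:=\hM-M.
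\]
The error terms of \citet{stg2024} are
\[
\varepsilon_1:=\|P_1(\Delta_1+\Delta_2+\Delta_1\Delta_2)P_2\|_2,\qquad
\varepsilon_2:=\|P_1\Delta_2+\Delta_1P_2+\Delta_1\Delta_2\|_2 .
\]
Multiplying out $\hM=(P_1+\Delta_1)(P_2+\Delta_2)$ gives $E=P_1\Delta_2+\Delta_1P_2+\Delta_1\Delta_2$. Since $P_k^2=P_k$, it follows that
\begin{equation}\label{eq:eps}
\varepsilon_1=\|P_1EP_2\|_2,\qquad \varepsilon_2=\|E\|_2 .
\end{equation}
Exchanging the true and estimated projections turns $\varepsilon_1$ into
\[
\varepsilon_*:=\|\hP_1E\hP_2\|_2 .
\]
Projections do not increase norms, so $\varepsilon_*\leq\varepsilon_2$. The following result is proved in Appendix~\ref{sec:proof}.

\begin{theorem}[Spectrum of the estimated product]\label{thm:main}
For every $i=1,\dots,n$,
\begin{equation}\label{eq:main}
\sigma_i(M)-\varepsilon_1\;\leq\;\sigma_i(\hM)\;\leq\;\sigma_i(M)+\varepsilon_* .
\end{equation}
Consequently, among the singular values of $\hM$ in decreasing order:
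\begin{enumerate}
\item the first $\dim(\Jcal)$ lie in $[(1-\varepsilon_1)\vee0,\;1]$;
\item the next $\rank(P_{\Ncal_1}P_{\Ncal_2})$ lie in $[(\tau_{\min}-\varepsilon_1)\vee0,\;(\tau_{\max}+\varepsilon_2)\wedge1]$;
\item all others lie in $[0,\;\varepsilon_2\wedge1]$.
\end{enumerate}
The same conclusions hold with $\varepsilon_*$ in place of $\varepsilon_2$.
\end{theorem}

Parts (1)--(3) are Theorem~3.1 of \citet{stg2024}. Their hypothesis that both signals have positive rank is not needed. Inequality \eqref{eq:main} also explains why two error terms appear. Downward movement is controlled by the error as seen from the true subspaces, and upward movement by the same error as seen from the estimated subspaces.

The ratio $\varepsilon_*/\varepsilon_2$ can be arbitrarily small. Suppose that both signals span one line and both estimates span another, at an angle $\theta\in(0,\pi/2)$ to the first. Then $\varepsilon_2=\sin\theta$, while $\varepsilon_*=\sin^2\theta$. The sharper endpoints also relax the condition for recovering the joint rank: exactly $\dim(\Jcal)$ singular values of $\hM$ are at least $1-\varepsilon_1$ whenever $\varepsilon_1+\varepsilon_*<1-\tau_{\max}$.

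\section{Conclusion}

The three intervals for the spectrum of the product of projections follow from a one-sided inequality and its mirror image. The argument uses only the outer factors of each product, so \eqref{eq:main} also holds for a product of $K$ projections, with $P_K$ and $\hP_K$ replacing $P_2$ and $\hP_2$ in $\|P_1EP_2\|_2$ and $\|\hP_1E\hP_2\|_2$. It would be interesting to know whether a bootstrap estimate of $\varepsilon_*$ gives a useful noise threshold in practice.

\appendix

\section{Technical details}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
The left inequality in \eqref{eq:main} is trivial if $\sigma_i(M)=0$. Otherwise, choose a unit vector
\[
x\in\spann\{v_1(M),\dots,v_i(M)\}\quad\text{with}\quad x\perp v_1(\hM),\dots,v_{i-1}(\hM).
\]
It exists because we impose $i-1$ linear conditions on a space of dimension $i$. As $\sigma_i(M)>0$, we have $x\in\col(M^\top)\subseteq\col(P_2)$, so $P_2x=x$. Using this and $P_1M=M$ for the equality, and \eqref{eq:svd} at both ends,
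\[
\sigma_i(M)\;\leq\;\|Mx\|_2\;=\;\|P_1\hM x-P_1EP_2x\|_2\;\leq\;\|\hM x\|_2+\varepsilon_1\;\leq\;\sigma_i(\hM)+\varepsilon_1 .
\]
This argument holds for any four orthogonal projections. Exchanging $(P_1,P_2)$ with $(\hP_1,\hP_2)$ therefore gives the right inequality in \eqref{eq:main}.

Parts (1)--(3) follow by substituting \eqref{eq:noiseless} into \eqref{eq:main}, since $0\leq\sigma_i(\hM)\leq1$ and $\varepsilon_*\leq\varepsilon_2$.
\end{proof}

\subsection{Detailed comparison with the original proof}\label{sec:comparison}

\citet{stg2024} construct a singular value decomposition of $M$ from bases of the joint and individual subspaces, and obtain the upper bound from Weyl's inequality. For the lower bound, they first prove a lemma on the singular values of $A+B$ when $A^\top B=0$ or $AB^\top=0$, using Weyl's inequality for Gram matrices. They then expand $\hM$ into four blocks written in terms of the $\Delta_k$ and check two orthogonality relations among the blocks. Two applications of the lemma discard three of the blocks, and a last application of Weyl's inequality handles the fourth.

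The surviving block equals $P_1\hM P_2=M+P_1EP_2$. Once $\varepsilon_1$ is written as in \eqref{eq:eps}, the other three blocks need never be formed, and the lemma has no role. The test vector then performs the compression and the perturbation step together, so Weyl's inequality is not needed either. Finally, symmetry removes the separate argument for the upper bound.

\section{Additional examples: the sign of the projection error}\label{sec:sign}

This appendix is not used in the proof. It shows that the sign of $\Delta_k$ cannot be taken as printed in \citet{stg2024}. Let $\varepsilon_1^-$ and $\varepsilon_2^-$ be the error terms computed with $P_k-\hP_k$ in place of $\Delta_k$. Then $\varepsilon_1^-=\|P_1E^-P_2\|_2$ and $\varepsilon_2^-=\|E^-\|_2$, where
\[
E^-:=-P_1\Delta_2-\Delta_1P_2+\Delta_1\Delta_2=\hM+3M-2\hP_1P_2-2P_1\hP_2 .
\]
In both examples the signals and estimates are unit vectors in $\R^3$, and $u_\theta:=(\cos\theta,\sin\theta,0)^\top$.

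\medskip
\noindent\textbf{(i) Part (1) fails with $\varepsilon_1^-$.}
Take $X_1=X_2=u_0$, $\hX_1=u_{\pi/6}$ and $\hX_2=u_{-\pi/6}$. Then $d=1$, $u_0^\top\hM u_0=3/8$ and $u_0^\top\hP_ku_0=3/4$, so
\[
\varepsilon_1^-=|u_0^\top E^-u_0|=\left|\tfrac38+3-\tfrac32-\tfrac32\right|=\tfrac38 .
\]
Part (1) would require a singular value in $[5/8,1]$, but $\sigma_1(\hM)=\cos(\pi/3)=1/2$. With the corrected sign, $\varepsilon_1=5/8$ and the interval is $[3/8,1]$.

\medskip
\noindent\textbf{(ii) Part (3) fails with $\varepsilon_2^-$.}
Take $X_1=(0,0,1)^\top$, $X_2=u_0$, $\hX_1=u_{\pi/3}$ and $\hX_2=u_{\pi/6}$. Then $d=m=0$ and $M=P_1\hP_2=0$, so
\[
E^-=u_{\pi/3}\left(\tfrac{\sqrt3}{2}u_{\pi/6}-u_0\right)^{\top}=u_{\pi/3}\left(-\tfrac14,\;\tfrac{\sqrt3}{4},\;0\right),\qquad \varepsilon_2^-=\tfrac12 .
\]
Part (3) would place every singular value in $[0,1/2]$, but $\sigma_1(\hM)=\cos(\pi/6)=\sqrt3/2$. With the corrected sign, $\varepsilon_2=\varepsilon_*=\sqrt3/2$ and the bound is attained.

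\medskip
The discrepancy between the two conventions is of second order. Indeed, $E+E^-=2\Delta_1\Delta_2$, so $|\varepsilon_j-\varepsilon_j^-|\leq2\|\Delta_1\Delta_2\|_2$ for $j=1,2$. Parts (1)--(3) therefore hold under the printed convention once $2\|\Delta_1\Delta_2\|_2$ is added to each error term. The probabilistic bounds on $\varepsilon_1$ and $\varepsilon_2$ in \citet{stg2024} treat the three summands separately, and so are unaffected by the sign.

\end{document}
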